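# SHARP MIND-CHANGE BOUNDS FOR INDUCTIVE INFERENCE BY PROBABILISTIC STRATEGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau_1,\tau_2,\dots$ be a numbering of total functions. A probabilistic strategy reads the values of one of them and must converge, with probability 1, to an index of that function. Podnieks proved that in the worst case the number of mind-changes on $\tau_n$ is $\ln n\pm O(\sqrt{\ln n}\,\ln\ln n)$, with probability tending to 1. We strengthen this result in two ways.

First, for rational $z$, the best bound that holds with the standard normal probability $\Phi(z)$ is $\ln n+z\sqrt{\ln n}+\ln\ln n+\ln\ln\ln n+\cdots$, to any fixed number of terms. Second, we determine exactly which bounds can hold for all functions simultaneously. A bound $g(n)$ can be guaranteed with probability 1 for all but finitely many $n$ if and only if
$$\sum_n 3^{-g(n)/2}g(n)^{-1/4}<\infty .$$
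Thus the simultaneous threshold is $2\log_3 n+(\tfrac32+o(1))\log_3\ln n$.

The upper bounds hold for every numbering. As in Podnieks' theorem, the lower bounds hold for a numbering built against any given countable set of strategies. Effective versions are proved for computable $g$; the effective upper bound also assumes that the numbering and the sum of the series are computable.

## 1. Definitions and Results

We work in the model of [Po]. A *numbering* is a sequence $\tau=(\tau_1,\tau_2,\dots)$ of total functions $\mathbb N\to\mathbb N$, repetitions allowed. It is *computable* if $\tau_n(x)$ is computable from $n$ and $x$.

A *probabilistic strategy* $M$ assigns to each nonempty finite sequence $\sigma$ of natural numbers a random variable $M(\sigma)$, whose value is an index or "undefined". All these variables are defined on one probability space. The hypotheses of $M$ on a function $f$ are $h_m=M(f(0),\dots,f(m))$, and its number of mind-changes is
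$$C_M(f)=\operatorname{card}\{m\mid h_m\ne h_{m+1}\}.$$
We call $M$ **correct** for $\tau$ if, for each $f$ in $\tau$, the hypotheses converge with probability 1 to an index $n$ with $\tau_n=f$. A strategy is *computable* if a Turing machine computes $M(\sigma)$ from $\sigma$ and an infinite sequence of fair coin tosses, the same sequence for all $\sigma$.

Deterministic strategies may need a number of mind-changes linear in $n$ (see [FBP 91]). Podnieks [Po 75], [Po 77], [Po] proved two theorems about probabilistic ones.

- Every numbering has a correct strategy with $C_M(\tau_n)\le\ln n+O(\sqrt{\ln n}\ln\ln n)$, with probability tending to 1.
- For every countable set of strategies there is a numbering on which each correct member of the set has $C_M(\tau_n)\ge\ln n-O(\sqrt{\ln n}\ln\ln n)$, with probability tending to 1 along some sequence of indices.

These theorems treat one function at a time, and the exceptional event depends on $n$. We shall sharpen them, and also determine how well a single outcome of the coin tosses can serve the whole numbering.

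Put $L_1(n)=\ln n$ and $L_{r+1}(n)=\ln L_r(n)$. For $r\ge2$ let
$$T_{r,z}(n)=\ln n+z\sqrt{\ln n}+L_2(n)+\dots+L_r(n).$$
Let $\varphi$ be the standard normal density and $Q(z)=1-\Phi(z)=\int_z^\infty\varphi$. A *budget* is any function $g$ from positive integers to positive integers; it need not be monotone. Put
$$w(k)=3^{-k/2}k^{-1/4},\qquad W(g)=\sum_{n\ge1}w(g(n)).$$

**THEOREM 1.** Let $\tau$ be a numbering and $g$ a budget with $W(g)<\infty$. There is a strategy $M$, correct for $\tau$, with the following properties.

a) For every $r\ge2$, real $z$ and $\varepsilon>0$, and for all sufficiently large $n$,
$$P\{C_M(\tau_n)>T_{r,z}(n)+\varepsilon L_r(n)\}<Q(z).$$

b) With probability 1, $C_M(\tau_n)\le g(n)$ for all but finitely many $n$. Moreover, for an absolute constant $K$,
$$P\{C_M(\tau_n)>g(n)\text{ for some }n\}\le K\,W(g)^2 .$$

If $\tau$ and $g$ are computable and $W(g)$ is a computable real, then $M$ can be taken computable.

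**THEOREM 2.** Let $\mathcal F$ be a countable set of probabilistic strategies and $g$ a budget with $W(g)=\infty$. There is a numbering $\tau$ of $\{0,1\}$-valued functions such that every $M\in\mathcal F$ that is correct for $\tau$ has the following properties.

a) For every $r\ge2$ and rational $z$ there are infinitely many $n$ with
$$P\{C_M(\tau_n)>T_{r,z}(n)\}>Q(z).$$

b) With probability 1, $C_M(\tau_n)>g(n)$ for infinitely many $n$.

If $g$ is computable and $\mathcal F$ is the set of all computable strategies, then $\tau$ can be taken computable.

Letting $z\to\pm\infty$ in parts a), we can replace the error term in both of Podnieks' theorems by $\omega(n)\sqrt{\ln n}$, for any $\omega(n)\to\infty$. No bounded $\omega$ suffices in the upper bound.

Parts b) are the main result. For example, let $r\ge3$, let $\varepsilon\ge0$ be rational, and suppose that
$$g(n)=\frac{2\ln n+\frac32L_2(n)+2L_3(n)+\dots+2L_r(n)+\varepsilon L_r(n)}{\ln 3}+O(1).$$
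The integral test shows that $W(g)<\infty$ exactly when $\varepsilon>0$. In that case it also shows that $W(g)$ is computable whenever $g$ is. So the simultaneous guarantee raises the leading constant from 1 to exactly $2/\ln3=1.820\ldots$

The order $O(\log n)$ in part b) is not new. Podnieks' lemmas, a Chernoff bound and summation over $n$ give $(e+o(1))\ln n$. For finite classes, the $O(\log N)$ height bound of Jayanti and Tarjan for randomized set union [JT 16, Corollary 4.2.1] is a statement of the same kind. We sharpen that bound in the concluding remark.

For the upper bounds we use the strategy of Barzdins and Freivalds [BF 72] studied in [Po], realized as follows. Fix a probability distribution $\pi$ on the indices, with all $\pi_n>0$. Draw an infinite list of independent indices from $\pi$. On input $\sigma$, the strategy $M_\pi$ outputs the first index $n$ in the list such that $\tau_n$ begins with $\sigma$.

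The main new point is that the functions of a numbering cannot all be equally hard for $M_\pi$. Lemma 3 expresses this by an inequality in which the numbers 2 and 3 appear. For the matching lower bound we first split the indices into many groups and then exclude indices one by one in every group.

The exclusion method is due to Podnieks, and Lemmas 5 and 8 are a more flexible form of his Lemma 4. The effect of the two phases resembles that of increasing variance in the branching random walks of Fang and Zeitouni [FZ 12]. Nested scales that produce iterated logarithms are familiar from unbounded search [BY 76].

## 2. Proofs

A *Bernoulli sum* is a sum of finitely or countably many independent $\{0,1\}$-valued variables, with finite mean. We use the Berry–Esseen theorem [Fe 71, Section XVI.5] in the following form. The countable and Poisson cases follow from the finite case by passing to the limit.

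**LEMMA 1.** There is an absolute constant $K_0$ such that every Bernoulli sum or Poisson variable $X$ with mean $\mu$ and variance $s^2>0$ satisfies
$$\left|P\{X>x\}-Q\!\left(\frac{x-\mu}{s}\right)\right|\le\frac{K_0}{s}\quad\text{for all real }x.$$
In particular, $P\{X=j\}\le2K_0/s$ for every $j$.

For a function $f$ of the numbering, write $C(f)=C_{M_\pi}(f)$ and $a(f)=\sum\{\pi_n\mid\tau_n=f\}$. The next lemma is due to Podnieks [Po, Lemma 3 and its proof].

**LEMMA 2.** The strategy $M_\pi$ is correct. For each $f$ in $\tau$, the variable $C(f)$ is a Bernoulli sum whose probabilities $p_m$ satisfy $\prod_m(1-p_m)\ge a(f)$.

**LEMMA 3.** With $f$ ranging over the distinct functions of $\tau$,
$$\sum_f a(f)^2\,E\,3^{C(f)}\le1 .$$

**LEMMA 4.** There is an absolute constant $K_1$ such that, for every integer $k\ge1$ with $a(f)\ge2^{-4k/5}$,
$$P\{C(f)\ge k\}\le K_1\,w(k)^2\,E\,3^{C(f)} .$$

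These three lemmas are proved in Section 3.

PROOF OF THEOREM 1. Define $e_r$ by $L_r(e_r)=1$, and put
$$\rho_n=\sum_{r\ge1}2^{-r}\left(\frac1{L_r(n-1+e_r)}-\frac1{L_r(n+e_r)}\right).$$
This is a computable probability distribution, since the sum over $n$ telescopes. By the mean value theorem, for each fixed $r$ and large $n$,
$$\ln(1/\rho_n)\le L_1(n)+\dots+L_r(n)+2L_{r+1}(n)+O(1).\tag{1}$$
Write $W=W(g)$, and take $M=M_\pi$ with
$$\pi_n=\frac12\left(\rho_n+\frac{w(g(n))}{W}\right).$$

Under the computability assumptions, the $\pi_n$ are uniformly computable reals with sum 1. An entry of the list can then be found, with probability 1, by comparing a uniform random real with the partial sums of $\pi$. Different entries use disjoint sets of coins. Hence $M$ is computable.

a) An indicator of probability $p<1$ is distributed as the minimum of 1 and a Poisson variable of mean $-\ln(1-p)$. By Lemma 2 and (1), $C(\tau_n)$ is therefore stochastically dominated by a Poisson variable of mean
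$$\lambda=L_1(n)+\dots+L_r(n)+2L_{r+1}(n)+O(1).$$
Since $\sqrt\lambda=\sqrt{\ln n}+o(1)$, the threshold in a) equals $\lambda+z\sqrt\lambda+(\varepsilon+o(1))L_r(n)$. By Lemma 1, it is exceeded with probability at most
$$Q(z)-\frac{(\varepsilon\varphi(z)+o(1))L_r(n)-K_0}{\sqrt\lambda}.$$
This is less than $Q(z)$ for large $n$.

b) For $f$ in $\tau$, let $k=k(f)$ be the least value of $g$ on the indices of $f$. Then $a(f)\ge w(k)/(2W)$. As $3^{1/2}<2^{4/5}$, Lemma 4 applies whenever $k\ge k_1$, where $k_1$ depends only on $\max(W,1)$. For $k<k_1$, Markov's inequality gives
$$P\{C(f)\ge k\}\le3^{-k}E\,3^{C(f)}\le\sqrt{k_1}\,w(k)^2E\,3^{C(f)}.$$
With $K_2=\max(K_1,\sqrt{k_1})$, Lemma 3 now yields
$$\sum_fP\{C(f)\ge k(f)\}\le4K_2W^2\sum_fa(f)^2E\,3^{C(f)}\le4K_2W^2 .\tag{2}$$
For $W\le1$ the constant $K_2$ is absolute, so (2) gives the claimed inequality. For $W>1$ that inequality is trivial.

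By (2) and the Borel–Cantelli lemma, almost surely only finitely many $f$ have $C(f)\ge k(f)$. Each $C(f)$ is almost surely finite, and $g(n)\to\infty$ because $W<\infty$. So each exceptional $f$ violates the budget at only finitely many of its indices. Q.E.D.

For the lower bounds we use a **splitting game** between a builder and an opponent. It is played on a finite nonempty set $J$ of indices, over a fixed probability space. A position is a partition of $J$ into *cells*, each carrying a random variable called its *counter*. Initially $J$ is the only cell, with counter 0. A round has three steps.

1. The builder selects a cell $S$ with at least two elements.
2. The opponent presents a random variable $h$ with values in $S$.
3. The builder splits $S$ into two nonempty cells. At each elementary event, the cell containing $h$ inherits the counter of $S$, and the other cell receives that counter plus 1.

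The builder may stop after any round. We then write $c_n$ for the counter of the cell containing $n$.

The builder knows the joint distribution of the variables presented so far, but not their values. Thus the cells are not random; only the counters are. A *plan* is a rule for the builder's moves. It is *effective* if the moves can be computed whenever the joint distributions are given as tables of rationals.

**LEMMA 5.** Let a strategy $M$, a plan on $J$, a nonempty binary string $\gamma$ and a rational $\eta>0$ be given. There are $\{0,1\}$-valued total functions $f_n$ $(n\in J)$, all beginning with $\gamma$, with the following property.

Suppose that $\tau_n=f_n$ for $n\in J$, that no $\tau_n$ with $n\notin J$ begins with $\gamma$, and that $M$ is correct for $\tau$. Then some play following the plan, on the probability space of $M$, satisfies
$$P\{C_M(\tau_n)\ge c_n\text{ for all }n\in J\}\ge1-\eta .$$
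If $M$ is computable and the plan is effective, the $f_n$ are computable uniformly in the data.

**LEMMA 6.** Given $r\ge2$, a rational $z$ and an integer $\ell\ge4$, one can compute a finite set $J$ with $\min J>\ell$ and an effective plan on $J$ with the following property. If $\ell$ is sufficiently large in terms of $r$ and $z$, then in every play following the plan some $n\in J$ satisfies
$$P\{c_n>T_{r,z}(n)\}\ge Q(z)+1/\sqrt{\ln n}.$$

**LEMMA 7.** For each rational $\varepsilon>0$ one can compute a rational $W_\varepsilon$ with the following property. Let $g$ be a budget and $I$ a finite set with $\sum_{n\in I}w(g(n))\ge W_\varepsilon$. From $\varepsilon$, $I$ and the values of $g$ on $I$, one can compute a nonempty $J\subseteq I$ and an effective plan on $J$ that guarantees
$$P\{c_n>g(n)\text{ for some }n\in J\}\ge1-\varepsilon .$$

These lemmas are proved in Sections 4, 5 and 6 respectively.

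PROOF OF THEOREM 2. A *task* is either a triple $(M,r,z)$, with $M\in\mathcal F$, $r\ge2$ and $z$ rational, or a single strategy $M\in\mathcal F$. List the tasks so that each occurs infinitely often. For the $j$-th entry choose a finite set $J_j$, lying to the right of all earlier sets, together with a plan and a number $\eta$.

- For a triple $(M,r,z)$, apply Lemma 6 with $\ell\ge j+4$ larger than all indices used so far. Put $\eta=1/\max J_j$.
- For a single strategy $M$, take an interval $I$ beyond all indices used so far with $\sum_{n\in I}w(g(n))>W_{1/j}$. Such an interval exists because $W(g)=\infty$. Apply Lemma 7 with $\varepsilon=1/j$, and put $\eta=1/j$.

Define $\tau_n$ for $n\in J_j$ by Lemma 5, with $\gamma=0^j1$. Give all remaining indices the zero function. The strings $0^j1$ are pairwise incompatible, and the zero function begins with none of them. Hence the conclusion of Lemma 5 applies to every task whose strategy $M$ is correct for $\tau$.

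Fix such an $M$. Each sufficiently late occurrence of $(M,r,z)$ provides an $n\in J_j$ with
$$P\{C_M(\tau_n)>T_{r,z}(n)\}\ge Q(z)+1/\sqrt{\ln n}-1/n>Q(z).$$
This proves a).

At each occurrence $j$ of the task $M$, the budget is violated somewhere in $J_j$ with probability at least $1-2/j$. So, for every $n_0$, it is violated beyond $n_0$ with probability 1. This proves b).

In the computable case the tasks can be listed effectively, and each interval $I$ can be found by search. To compute $\tau_n$, generate the sets $J_j$ until they pass $n$, and use the effective part of Lemma 5. Q.E.D.

## 3. Proofs of Lemmas 2, 3, 4

PROOF OF LEMMA 2. Almost surely the random list contains an index of $f$. The finitely many entries before the first such index are eventually refuted. Thus $M_\pi$ is correct.

Let $E_m$ be the set of indices consistent with $f(0),\dots,f(m)$, and let $a_m=\pi(E_m)$. Then $a_m$ decreases to $a(f)$. A mind-change at step $m$ is the event $A_m=\{h_m\notin E_{m+1}\}$.

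We claim that, given any outcome of $A_0,\dots,A_{m-1}$ of positive probability, $h_m$ has the distribution $\pi$ conditioned on $E_m$. This is clear for $m=0$. Suppose it holds for $m$. If $A_m$ does not occur, then $h_{m+1}=h_m$, now conditioned to lie in $E_{m+1}$. If $A_m$ occurs, then $h_{m+1}$ is the first later entry that lies in $E_{m+1}$, and the later entries are fresh independent samples. In both cases the claim holds for $m+1$.

Consequently the events $A_m$ are independent, with probabilities $p_m=1-a_{m+1}/a_m$. Finally, $\prod_m(1-p_m)=a(f)/a_0\ge a(f)>0$, which also gives $\sum_m p_m<\infty$. Q.E.D.

PROOF OF LEMMA 3. Let $\psi(x)=x^2(3-2x)$. For every probability distribution $(x_y)$ on a countable set,
$$\sum_y\psi(x_y)\le1 .\tag{3}$$
Indeed, $\psi(x_y)$ is the probability that $y$ occurs at least twice in three independent trials, and these events are disjoint.

For a string $\sigma$, let $a(\sigma)$ be the total weight of the indices $n$ such that $\tau_n$ begins with $\sigma$. On strings of positive weight define
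$$\nu(\text{empty})=1,\qquad\nu(\sigma y)=\nu(\sigma)\,\psi\big(a(\sigma y)/a(\sigma)\big).$$
By (3), the values of $\nu$ on strings of any fixed length have sum at most 1.

Since $\psi(1-p)=(1-p)^2(1+2p)$ and $\psi(a_0)\ge a_0^2$, the notation of the previous proof gives
$$\nu\big(f(0)\dots f(m)\big)\ge a_m^2\prod_{i<m}(1+2p_i).$$
As $m\to\infty$, the right side tends to $a(f)^2E\,3^{C(f)}$.

Finitely many distinct functions have distinct initial segments of every sufficiently large length. So the sum of these limits over any finite set of functions is at most 1. Q.E.D.

The next proof and Section 6 use an exponential change of measure. If $X$ is a Bernoulli sum with probabilities $p_i$, let $X^*$ be a Bernoulli sum with probabilities $p_i^*=3p_i/(1+2p_i)$. We have $E\,3^X=\prod_i(1+2p_i)$. Comparing the two probabilities of each configuration with $j$ ones gives
$$P\{X=j\}=3^{-j}\,E\,3^X\;P\{X^*=j\}.\tag{4}$$

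PROOF OF LEMMA 4. Let $X=C(f)$. By (4),
$$P\{X\ge k\}\le\tfrac32\,3^{-k}\,E\,3^X\,\max_{j\ge k}P\{X^*=j\}.$$
It suffices to show that the maximum is $O(k^{-1/2})$. Let $\mu$ and $s^2\le\mu$ be the mean and variance of $X^*$.

If $\mu\le9k/10$, Chebyshev's inequality gives $P\{X^*\ge k\}\le90/k$.

Suppose $\mu>9k/10$. Since $\prod_m(1-p_m)\ge2^{-4k/5}$, at most $4k/5$ of the $p_m$ are at least $1/2$. The other terms therefore contribute at least $k/10$ to $\mu$, and each of them has $p_m^*<3/4$. Hence $s^2\ge k/40$, and Lemma 1 gives $P\{X^*=j\}\le2K_0\sqrt{40/k}$. Q.E.D.

## 4. Proof of Lemma 5

We define the functions in steps, obtaining the opponent's moves from $M$. Each current cell carries a binary string, the part of $f_n$ defined so far for every $n$ in that cell. The strings of different cells are distinct and have equal length. Initially $J$ carries $\gamma$.

**A round.** Suppose the plan selects a cell $S$ whose current string is $\sigma$. For $t=1,2,\dots$, append a zero to every current string and consider the event
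$$H_t=\{M(\sigma0^i)\in S\text{ for some }0\le i\le t\}.$$
In the computable case, count only values produced within $t$ steps of computation. Then $H_t$ depends on the first $t$ coins, and its probability is a rational number that we can compute.

Wait until $P(H_t)>1-\eta/|J|$. On $H_t$, let $h$ be the counted value in $S$ with the least $i$. Outside $H_t$, let $h=\min S$. Present $h$ to the builder. In the computable case, the joint distribution of all presented variables is a computable table of rationals.

The plan now splits $S$. Append 1 to the string of one new cell, and 0 to the strings of all other cells. This ends the round.

When the plan stops, append zeros forever. The functions are total even if some waiting period never ends, and in the effective case they are uniformly computable.

Now assume that $\tau$ and $M$ satisfy the conditions of the lemma. If a waiting period never ended, the $\tau$-indices of $\sigma0^\infty$ would be exactly the elements of $S$. By correctness, the increasing events $H_t$ would have a union of probability 1, so the waiting would end after all. Thus every round is completed.

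There are fewer than $|J|$ rounds. So, with probability at least $1-\eta$, every presented value is an actual hypothesis of $M$, and $M$ identifies all the $f_n$. Fix an elementary event at which this happens, and fix $n\in J$.

Let $S_1\supset\dots\supset S_{q+1}$ be the successive cells containing $n$. For $i\le q$, let $y_i\in S_i$ be the value presented when $S_i$ was split. Let $y_{q+1}$ be the limiting hypothesis on $f_n$; it lies in $S_{q+1}$, the set of indices of $f_n$. The values $y_1,\dots,y_{q+1}$ occur in this order among the hypotheses on $f_n$. Therefore
$$c_n=\operatorname{card}\{i\le q\mid y_i\notin S_{i+1}\}\le\operatorname{card}\{i\le q\mid y_i\ne y_{i+1}\}\le C_M(f_n).$$
Q.E.D.

## 5. The Exclusion Rule and Proof of Lemma 6

Let $Z_2,Z_3,\dots$ be independent indicators with $P\{Z_j=1\}=1/j$, independent also of everything in the game. Put $R_m=Z_2+\dots+Z_m$ and $R_1=0$. Then
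$$\ln m-1\le ER_m\le\ln m,\qquad ER_m-1\le\operatorname{Var}R_m\le ER_m .\tag{5}$$

**LEMMA 8.** Let a cell with counter $c$ be divided into $m$ nonempty parts. Let $u(y)$, $y\in\mathbb N$, be rational-valued functions of the variables presented so far. The builder can split off $m-1$ of the parts, one per round, so that the counter $c'$ of the remaining part satisfies
$$E\,u(c')\ge E\,u(c+R_m).$$
The rule is effective when $u$ is computable.

PROOF. Put $v_j(y)=\sum_iP\{R_j=i\}\,u(y+i)$. Then $v_1=u$ and
$$v_j(y)=\left(1-\tfrac1j\right)v_{j-1}(y)+\tfrac1j\,v_{j-1}(y+1).$$
Suppose that $j\ge2$ parts remain, forming a cell with counter $b$, and that the opponent presents $h$. If the part $S'$ is split off, the remainder receives the counter $b'=b+\mathbf 1\{h\in S'\}$.

At each elementary event, exactly one of the $j$ parts contains $h$. So the average of $v_{j-1}(b')$ over the $j$ choices of $S'$ is $v_j(b)$. The builder takes the first choice with $E\,v_{j-1}(b')\ge E\,v_j(b)$. Applying this for $j=m,\dots,2$ proves the lemma. Q.E.D.

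PROOF OF LEMMA 6. Constants in this proof may depend on $r$ and $z$, and asymptotic statements refer to $\ell\to\infty$.

The sets $D(x)=\{2^x,\dots,2^{x+1}-1\}$ are pairwise disjoint. Extend $D$ to sets by taking unions, write $D^i$ for its iterates, and put $J=D^{r+1}(\ell)$ and $x_0=\ell$.

The plan has stages $i=0,\dots,r$. At stage $i$ we apply Lemma 8 to the cell $D^{r+1-i}(x_i)$, divided into the $2^{x_i}$ parts $D^{r-i}(y)$ with $y\in D(x_i)$. The remaining part determines $x_{i+1}=y$. The last stage leaves one index, $n=x_{r+1}$. Since $x_i=\lfloor\log_2x_{i+1}\rfloor$, downward induction gives
$$x_i\ln2=L_{r+1-i}(n)+O(1)\qquad(0\le i\le r).\tag{6}$$
We now specify the functions $u$.

*Stages $i<r$.* Take $u(y)=\min(y-c,2x_i)$, where $c$ is the counter at the start of the stage. Write $x=x_i$ and $R=R_{2^x}$. By (5), $\operatorname{Var}R\le ER\le x$, so
$$E\max(R-2x,0)\le E\max(R-ER-x,0)\le\frac{E(R-ER)^2}{4x}\le\frac14 .$$
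Thus the increase $\Delta_i$ of the counter during the stage satisfies
$$E\min(\Delta_i,2x_i)\ge x_i\ln2-2 .$$
Put $Y=\sum_{i<r}\min(\Delta_i,2x_i)$. The counter before the last stage is at least $Y$, and by (6),
$$0\le Y\le O(L_2(n)),\qquad EY\ge L_2(n)+\dots+L_{r+1}(n)-O(1).\tag{7}$$

*Stage $r$.* The function $T_{r,z}$ varies by $O(1)$ on $D(x_r)$. Compute an integer $k$ with $T_{r,z}\le k\le T_{r,z}+O(1)$ on this set, and take $u(y)=\mathbf 1\{y>k\}$. With $m=2^{x_r}$, Lemma 8 gives
$$P\{c_n>T_{r,z}(n)\}\ge P\{Y+R_m>k\}.$$
The mean $\mu$ and variance $s^2$ of $R_m$ are both $\ln n+O(1)$. Hence $(k-Y-\mu)/s=z+\delta$, where
$$\delta=\frac{L_2(n)+\dots+L_r(n)-Y+O(1)}{s}.$$
By (7), $\delta^2=o(1/s)$ uniformly over the elementary events. Lemma 1 and Taylor's formula therefore give
$$P\{R_m>k-Y\mid Y\}\ge Q(z)-\varphi(z)\delta-O(1/s).$$
Taking expectations and using (7), we obtain
$$P\{c_n>T_{r,z}(n)\}\ge Q(z)+\frac{\varphi(z)L_{r+1}(n)-O(1)}{s}.$$
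The numerator tends to infinity with $\ell$, and $s\sim\sqrt{\ln n}$. Q.E.D.

## 6. Proof of Lemma 7

We first describe a set of indices with a common budget $k$, and then combine such sets. Let $\alpha=0.487\ldots$ and $\beta=0.211\ldots$ solve
$$\alpha\ln2+\beta=\tfrac12\ln3,\qquad\tfrac34\alpha+3\beta=1 .$$
For large $k$, choose effectively an integer $d_k$ with $|d_k-\alpha k|\le1$, and put
$$t_k=\lceil2\log_2k\rceil,\qquad m_k=\left\lfloor\frac{2^{-d_k-t_k}}{w(k)}\right\rfloor .$$
The number $m_k$ is computable, being the integer part of the fourth root of a rational. For large $k$ we have $\ln m_k=\beta k+O(\ln k)$ and
$$\frac{2^{-t_k}}{2w(k)}\le2^{d_k}m_k\le\frac{2^{-t_k}}{w(k)}.\tag{8}$$
A *$k$-packet* consists of $2^{d_k}$ disjoint *groups* of $m_k$ indices each. We assign it the *weight* $2^{-t_k}$.

**LEMMA 9.** There are absolute constants $k_0$ and $\kappa>0$ such that, for all integers $k\ge k_0$ and $0\le c\le t_k+\sqrt k$,
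$$\sum_{i=0}^{d_k}\binom{d_k}{i}P\{c+i+R_{m_k}>k\}\ge\kappa\,3^c\,4^{-t_k}.$$

PROOF. Omit the subscripts $k$. Let $X$ be the sum of $R_m$ and $d$ further independent indicators of probability $1/2$. The left side equals $2^dP\{X>y\}$, where $y=k-c$. Also
$$E\,3^X=2^d\prod_{j=2}^m\frac{j+2}{j}=2^d\,\frac{(m+1)(m+2)}6\ge\frac{2^dm^2}6 .$$

The probabilities of $X^*$ are $3/4$, taken $d$ times, and $3/(j+2)$ for $2\le j\le m$. Its mean is therefore
$$\mu=\tfrac34d+3\ln m+O(1)=k+O(\ln k).$$
Its variance $s^2$ lies between $3d/16$ and $\mu$. For large $k$ it follows that $k/16\le s^2\le2k$ and $|y-\mu|\le2\sqrt k\le8s$.

Fix an integer $A$ with $A\varphi(9)\ge2K_0+1$. Once $k$ is so large that $s\ge A$, Lemma 1 gives
$$P\{y<X^*\le y+A\}\ge\frac{A\varphi(9)-2K_0}{s}\ge\frac1{\sqrt{2k}} .$$
By (4) and (8),
$$2^dP\{X>y\}\ge\frac{(2^dm)^2\,3^{c-k-A}}{6\sqrt{2k}}\ge\frac{3^c\,4^{-t}}{24\sqrt2\cdot3^A}.$$
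Q.E.D.

We may take $k_0$ to be an integer and $\kappa$ rational. Given $\varepsilon$, find an integer $b\ge1$ with $\exp(-\kappa4^b)<\varepsilon$. Put $k_*=\max(k_0,b^2)$, and choose a rational
$$W_\varepsilon\ge(2^b+2)/w(k_*).$$
Let $I$ satisfy the hypothesis of Lemma 7.

**Choosing the packets.** Put $g'(n)=\max(g(n),k_*)$. It is enough to force a violation of $g'$. Since $w\le1$, we have $w(g'(n))\ge w(k_*)w(g(n))$, and hence
$$\sum_{n\in I}w(g'(n))\ge2^b+2 .$$
Let $N_k$ be the number of $n\in I$ with $g'(n)=k$. Form from these indices as many disjoint $k$-packets as possible. By (8), their total weight is at least $N_kw(k)-2^{-t_k}$. As $\sum_k2^{-t_k}\le\sum_kk^{-2}<2$, all the packets together have weight at least $2^b$.

Select packets in order of nonincreasing weight until their total reaches $2^b$. It reaches this value exactly, because both $2^b$ and the running total are multiples of the next weight. Let $J$ be the union of the selected packets.

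For a selected $k$-packet $B$, write $t(B)=t_k$. Then $\sum_B2^{-(t(B)+b)}=1$. By Kraft's theorem [CT 06, Theorem 5.2.1], there is a binary tree whose leaves are the packets, with $B$ at depth $t(B)+b$. Since the sum equals 1, every internal vertex has two children. The tree can be found by finite search.

**First phase.** The builder splits $J$ into packets along this tree. He then splits each $k$-packet into its groups along a complete binary tree of depth $d_k$. These moves ignore the opponent's answers.

Fix an elementary event, and write $c(S)$ for the counter of a cell $S$. In every split, one child keeps the counter and the other gains 1. Since $(1+3)/4=1$, the sum of $3^{c(S)}4^{-\operatorname{depth}(S)}$ over the current cells stays equal to 1. At the moment when the cells are the packets, this says
$$\sum_B3^{c(B)}4^{-t(B)}=4^b .\tag{9}$$
For a $k$-packet $B$ we have $0\le c(B)\le t_k+b\le t_k+\sqrt k$. After $B$ has been split, exactly $\binom{d_k}{i}$ of its groups have the counter $c(B)+i$.

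For a group $G$ in a $k$-packet, define the random variable
$$q_G=\sum_{j\le k-c(G)}P\{R_{m_k}=j\}.$$
By Lemma 9 and (9), $\sum_G(1-q_G)\ge\kappa4^b$ at every elementary event. Consequently
$$\prod_Gq_G\le\exp(-\kappa4^b)<\varepsilon .\tag{10}$$

**Second phase.** The builder treats the groups one after another. For a group $G$ in a $k$-packet he applies Lemma 8, with the single indices as parts and with
$$u(y)=-\mathbf 1\{y\le k\}\prod_{G'\ne G}q_{G'} .$$
Let $n(G)$ be the remaining index. We then redefine $q_G$ to be $\mathbf 1\{c_{n(G)}\le k\}$ and go on to the next group.

The counters of the other groups are unaffected by these rounds. So Lemma 8 says precisely that this redefinition does not increase $E\prod_Gq_G$.

When all groups have been treated, the product is the indicator of the event that $c_{n(G)}\le g'(n(G))$ for every $G$. By (10), this event has probability at most $\varepsilon$. Since $g'\ge g$, Lemma 7 is proved, and the proof of Theorem 2 is complete.

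**Concluding remark.** The same lemmas determine the worst-case height in set union with randomized linking. There, $N$ elements receive a uniformly random order, and each union makes the earlier of two roots the parent of the other.

A fixed sequence of unions, completed if necessary so that one set remains, defines a binary tree. Encode its root-to-leaf paths as functions, with a common first value and with zeros after the leaf. Take $\pi$ uniform, and order the elements by first appearance in the random list. The final depth of an element is then the number of mind-changes of $M_\pi$ on its function. The proof of (2) shows that the height exceeds $k$ with probability $O\big((Nw(k))^2\big)$.

Conversely, suppose $Nw(k)\ge W_\varepsilon$. Apply Lemma 7 with the constant budget $k$, against the opponent who always presents the earliest element of the cell. First unite the elements within each final cell, and then undo the splits in reverse order. In this fixed sequence of unions the depths are at least the counters, so the height exceeds $k$ with probability at least $1-\varepsilon$.

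Thus the largest median height over all fixed sequences of unions, which is $O(\log N)$ by [JT 16], equals
$$2\log_3N-\tfrac12\log_3\ln N+O(1).$$
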